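\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\law}{\stackrel{law}{\longrightarrow}}

\begin{document}
\title[Drift estimation for non-ergodic Ornstein-Uhlenbeck processes]
{A short proof of the limit theorems for drift estimators of non-ergodic
Gaussian Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short and self-contained proof of the two theorems of
Y.~Lu on estimating the drift $\theta>0$ of an Ornstein-Uhlenbeck (O-U) process
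$X$ whose Gaussian noise is close in covariance to fractional Brownian motion
(fBm). Almost every path of $X$ is a multiple of $e^{\theta t}$ plus a function
of at most quadratic growth. For continuous observations, this gives strong
consistency, and the Cauchy limit follows by dominated convergence from the
covariance of two increments of the noise. For discrete observations, it gives
the exact first-order error of both least squares estimators, which contains all
the assertions on consistency and tightness. No stochastic integral and no
earlier result on O-U processes is used. We also show that a non-degeneracy
condition, implicit in the original statements, is necessary.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the estimation of the parameter $\theta>0$ in the
non-ergodic O-U model
\begin{equation}\label{model}
\mathrm{d}X_t=\theta X_t\dif t+\mathrm{d}G_t,\qquad X_0=0,
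\end{equation}
where $G=(G_t)_{t\ge0}$ is a centered Gaussian process with continuous paths.
The equation means that $X_t=\theta\int_0^tX_s\dif s+G_t$.

In the ergodic case $\theta<0$, least squares estimators (LSEs) are studied in
\cite{HN} for fBm and in \cite{CZ} for more general Gaussian noise.

In the non-ergodic case, Cauchy limits go back to the work of White \cite{White}
and Anderson \cite{And} on explosive autoregressions. For continuous
observations of \eqref{model}, \cite{BEO} treats fBm with $H>\frac12$, and
\cite{EEO} gives a criterion for a general $G$ consisting of four conditions.
For discrete observations, \cite{EAA} gives a criterion involving a fifth. Lu
\cite{Lu} derives all five conditions from the hypothesis below, by means of
inner product formulas in the Hilbert space associated with $G$, and then
invokes the two criteria. The later paper \cite{CGL} follows the same route for
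the Vasicek model.

Our purpose is to pass from the hypothesis to the conclusions directly, without
the Hilbert space and without either criterion. Write
$R_H(s,t)=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$ for the covariance of fBm.

\begin{hyp}[\cite{Lu}]\label{hyp}
Let $R(s,t)=E(G_sG_t)$. There are $H\in(0,1)$ and $C_H'\ge0$ such that the
following holds for every $T>0$.
\begin{enumerate}
\item $R(s,0)=0$ for all $s\ge0$.
\item For $s\in(0,T)$, the map $t\mapsto R(s,t)$ is continuous on $[0,T]$ and
differentiable on $(0,T)\setminus\{s\}$, with integrable derivative.
\item For $t\in(0,T)$, the map $s\mapsto\partial_tR(s,t)-\partial_tR_H(s,t)$
extends continuously to $[0,T]$, and on $(0,T)$ it has a derivative $\Phi(s,t)$
with $|\Phi(s,t)|\le C_H'(st)^{H-1}$.
\end{enumerate}
\end{hyp}

The value $H=\frac12$ is excluded in \cite{Lu} but allowed here. When the whole
path on $[0,T]$ is observed, the LSE is
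\begin{equation}\label{lse}
\tilde\theta_T=\frac{X_T^2}{2\int_0^TX_t^2\dif t}.
\end{equation}
When $X$ is observed at the times $t_i=i\Delta_n$, $0\le i\le n$, we put
$T_n=n\Delta_n$ and
\begin{equation}\label{lse2}
\hat\theta_n=\frac{\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})}
{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2},\qquad
\check\theta_n=\frac{X_{T_n}^2}{2\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}.
\end{equation}
An estimator is set to $0$ if its denominator vanishes. Solving the linear
ordinary differential equation for $X-G$ gives
\begin{equation}\label{sol}
X_t=G_t+\theta e^{\theta t}Z_t,\qquad Z_t=\int_0^te^{-\theta s}G_s\dif s.
\end{equation}
We shall see that the integral $Z_\infty$ converges and is a centered Gaussian
variable. The limit law in \cite{Lu} has the standard deviation of $Z_\infty$ as
its denominator, so it presupposes that
\begin{equation}\label{nd}
E(Z_\infty^2)>0.
\end{equation}
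We make this condition explicit. Nothing is lost by doing so, since the
conclusions of both theorems are false whenever it fails (Remark~\ref{nec}). The
following are Theorems 1.2 and 1.3 of \cite{Lu}, the second in a sharper form.

\begin{theorem}\label{thm1}
Assume Hypothesis~\ref{hyp} and \eqref{nd}. As $T\to\infty$, we have
$\tilde\theta_T\to\theta$ almost surely, and
\begin{equation}\label{cauchy}
e^{\theta T}(\tilde\theta_T-\theta)\law
\frac{2\sigma_G}{\sqrt{E(Z_\infty^2)}}\,\mathcal C(1),\qquad
\sigma_G=\sqrt{\frac{H\Gamma(2H)}{\theta^{2H}}},
\end{equation}
where $\mathcal C(1)$ has the standard Cauchy density $1/(\pi(1+x^2))$.
\end{theorem}

\begin{theorem}\label{thm2}
Assume Hypothesis~\ref{hyp} and \eqref{nd}. Suppose that $\Delta_n\to0$ and that
$n\Delta_n^{1+\alpha}\to\infty$ for some $\alpha>0$. Then
\begin{equation}\label{bias}
\frac{\hat\theta_n-\theta}{\Delta_n}\longrightarrow\frac{\theta^2}{2},\qquad
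\frac{\check\theta_n-\theta}{\Delta_n}\longrightarrow\theta^2\qquad a.s.
\end{equation}
Consequently, if $\theta_n$ denotes either $\hat\theta_n$ or $\check\theta_n$,
then
\begin{enumerate}
\item $\theta_n\to\theta$ almost surely;
\item for every $q\ge0$, the sequence
$\Delta_n^qe^{\theta T_n}(\theta_n-\theta)$ is not tight;
\item if also $n\Delta_n^3\to0$, the sequence $\sqrt{T_n}(\theta_n-\theta)$ is
tight, and in fact tends to $0$ almost surely.
\end{enumerate}
\end{theorem}

Condition \eqref{nd} is automatic for the usual noises.

\begin{example}
Suppose that Hypothesis~\ref{hyp} holds and $R\ge0$. By Lemma~\ref{cov}, $R$ is
continuous and $E(G_{t+1}-G_t)^2\to1$, so $R\not\equiv0$. Hence
\[
E(Z_\infty^2)=\int_0^\infty\!\!\int_0^\infty
e^{-\theta(s+t)}R(s,t)\dif s\dif t>0\qquad\text{for every }\theta>0.
\]
The covariances in \cite[Examples 1.4--1.10]{Lu}, which include those of
fractional, sub-fractional and bi-fractional Brownian motion, are all
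nonnegative.
\end{example}

It does not, however, follow from the hypothesis.

\begin{example}\label{counter}
Let $B$ be an fBm with $H>\frac12$ and let
$\beta=\int_0^\infty e^{-\theta v}B_v\dif v$. Put $G_t=B_t-c\beta t^H$, where
$1/c=\int_0^\infty e^{-\theta v}v^H\dif v$. Then $Z_\infty=0$, and
\[
R(s,t)-R_H(s,t)=c^2E(\beta^2)(st)^H-cs^H\varphi(t)-ct^H\varphi(s),\qquad
\varphi(t)=\int_0^\infty e^{-\theta v}R_H(v,t)\dif v.
\]
The function $\partial_tR_H(1,t)$ is continuous on $[0,\infty)$ and is
$O(t^{2H-2})$ at infinity, so it is bounded by $Ct^{H-1}$. By scaling,
$|\partial_tR_H(v,t)|\le Cv^Ht^{H-1}$. Thus $|\varphi'(t)|\le Ct^{H-1}$, and $G$
satisfies Hypothesis~\ref{hyp}.
\end{example}

\begin{remark}
Several ideas below come from earlier work. Reducing the error to the ratio of a
backward and a forward average of the noise is Anderson's method \cite{And}. See
\cite{Blu} for a recent version with dependent innovations, where the analogue
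of \eqref{nd} is assumed. The closest proof in continuous time is that of
\cite{EEO}, and our Lemmas~\ref{energy} and~\ref{joint} take the place of its
Lemmas 2.3 and 2.4. Lemma~\ref{cov} consists of \cite[(2.5)]{Lu} for indicator
functions and \cite[Lemma 3.1]{Lu}; we prove it directly. Almost sure growth
bounds are used for fractional O-U processes in \cite{KMRS,KMR}, and ours comes
from the time inversion familiar for Brownian motion. Writing an O-U process as
an exponential average of increments is standard for noise with stationary
increments \cite{BB}. Centering the sampled process at the autoregressive root
$e^{\theta\Delta_n}$ is also standard \cite{WY,JPXYY}.

The savings are in three places. Subtracting the limiting exponential from $X$
before squaring leaves a remainder that is visibly polynomial. Averaging
increments turns the two covariance limits \cite[Lemmas 3.2 and 3.3]{Lu},
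together with the results on fBm that they quote, into one dominated convergence
argument. Finally, reading \eqref{lse2} in Euclidean terms replaces the theorem
of \cite{EAA}, and the variance estimates \cite[Lemmas 3.4 and 3.5]{Lu} needed
to apply it, by the Cauchy-Schwarz and triangle inequalities.
\end{remark}

\section{Preliminary}

Hypothesis~\ref{hyp} is assumed from now on. In particular $G_0=0$, and we set
$G_t=0$ for $t<0$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ and $B$
for an fBm with covariance $R_H$. The letter $C$ denotes a deterministic
constant and $M$ an almost surely finite random one; both may change between
occurrences. Constants implied by $O(\cdot)$ may be random.

We use two textbook facts. First, a continuous function on a compact interval
that is differentiable off a finite set, with integrable derivative, is the
integral of its derivative (apply \cite[Theorem 7.21]{Rudin} between the
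exceptional points). Second, by Kolmogorov's criterion
\cite[Theorem I.2.1]{RY}, a centered Gaussian process $(V_t)_{t\in[0,1]}$ with
$\|V_t-V_s\|_2\le C|t-s|^H$ has a continuous modification.

\begin{lemma}\label{cov}
For $0\le a\le b$ and $0\le c\le d$,
\begin{equation}\label{rect}
\big|E[(G_b-G_a)(G_d-G_c)]-E[(B_b-B_a)(B_d-B_c)]\big|
\le C(b^H-a^H)(d^H-c^H).
\end{equation}
Consequently,
\begin{equation}\label{incr}
\|G_t-G_s\|_2\le C|t-s|^H,\qquad s,t\in\mathbb R.
\end{equation}
\end{lemma}

\begin{proof}
With $D=R-R_H$, the difference in \eqref{rect} equals
\[
\int_c^d\big[\partial_tD(b,t)-\partial_tD(a,t)\big]\dif t
=\int_c^d\!\!\int_a^b\Phi(s,t)\dif s\dif t,
\]
and the bound on $\Phi$ gives \eqref{rect}. For \eqref{incr}, take $[c,d]=[a,b]$
and use $b^H-a^H\le(b-a)^H$.
\end{proof}

\begin{lemma}\label{growth}
Almost surely, $|G_t|\le M(1+t)^2$ for all $t\ge0$.
\end{lemma}

\begin{proof}
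Put $V_0=0$ and $V_t=t^2G_{1/t}$ for $0<t\le1$. By \eqref{incr},
$\|V_t\|_2\le Ct^{2-H}\le Ct^H$, and for $0<s<t\le1$,
\[
\|V_t-V_s\|_2\le C(t^2-s^2)t^{-H}+Cs^2\Big(\frac{t-s}{st}\Big)^H\le3C(t-s)^H.
\]
So $V$ has a continuous modification on $[0,1]$. Almost surely it coincides with
$V$ on all of $(0,1]$, where $V$ is already continuous. Hence $G_t/t^2$ is
bounded on $[1,\infty)$, while $G$ is bounded on $[0,1]$ by continuity.
\end{proof}

\section{Proof of Theorem \ref{thm1} and Theorem \ref{thm2}}

Let $\mu(\mathrm du)=\theta e^{-\theta u}\dif u$ be the exponential law on
$(0,\infty)$, and define
\[
\xi=\theta Z_\infty=\int G_v\,\mu(\mathrm dv),\qquad
\eta_t=\int(G_t-G_{t-u})\,\mu(\mathrm du),\qquad
Y_t=\int(G_t-G_{t+u})\,\mu(\mathrm du).
\]
These integrals converge absolutely, both almost surely (Lemma~\ref{growth}) and
in $L^2(\Omega)$ (by \eqref{incr}). They are therefore centered and jointly
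Gaussian. Writing $\int_0^t=\int_0^\infty-\int_t^\infty$ in \eqref{sol}, and
using Lemma~\ref{growth} with $1+t+u\le(1+t)(1+u)$, we obtain almost surely
\begin{equation}\label{split}
X_t=\xi e^{\theta t}+Y_t,\qquad |Y_t|+|\eta_t|\le M(1+t)^2,\qquad t\ge0.
\end{equation}
Since $\xi$ is Gaussian, \eqref{nd} says that $\xi\ne0$ almost surely.

Theorem~\ref{thm1} follows from \eqref{split} and the next two lemmas.
Theorem~\ref{thm2} needs only \eqref{split}.

\begin{lemma}\label{energy}
Almost surely, as $T\to\infty$,
\[
X_T^2-2\theta\int_0^TX_t^2\dif t=2\xi e^{\theta T}\eta_T+O(T^5).
\]
\end{lemma}

\begin{proof}
Apply the linear functional $Lf=f(T)-2\theta\int_0^Tf(t)\dif t$ to the identity
\[
X_t^2=2\xi e^{\theta t}X_t-\xi^2e^{2\theta t}+Y_t^2.
\]
We have $L(e^{2\theta t})=1$, and $L(Y_t^2)=O(T^5)$ by \eqref{split}. By
\eqref{model}, the function $e^{\theta t}(X_t-G_t)$ has derivative
$e^{\theta t}(2\theta X_t-\theta G_t)$. Integrating over $[0,T]$ gives
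\[
L(e^{\theta t}X_t)=e^{\theta T}G_T-\theta\int_0^Te^{\theta t}G_t\dif t
=e^{\theta T}\eta_T.\qedhere
\]
\end{proof}

\begin{lemma}\label{joint}
As $T\to\infty$, $(\xi,\eta_T)\law(\xi,\sigma_GN)$, where $N$ is standard normal
and independent of $\xi$.
\end{lemma}

\begin{proof}
The vector is centered Gaussian, so it suffices to show that $E(\xi\eta_T)\to0$
and $E(\eta_T^2)\to\sigma_G^2$. Fix $u,v>0$. Since $T^H-(T-u)^H\to0$, inequality
\eqref{rect} gives
\begin{align*}
E[G_v(G_T-G_{T-u})]
&=\tfrac12\big[T^{2H}-(T-u)^{2H}-(T-v)^{2H}+(T-u-v)^{2H}\big]+o(1),\\
E[(G_T-G_{T-v})(G_T-G_{T-u})]&=R_H(u,v)+o(1).
\end{align*}
The bracket on the right is a second difference of $x^{2H}$, so it is
$O(T^{2H-2})$ and tends to $0$. By \eqref{incr}, both left sides are bounded in
absolute value by $Cu^Hv^H$ for all $T$. Their integrals against
$\mu(\mathrm du)\mu(\mathrm dv)$ are $E(\xi\eta_T)$ and $E(\eta_T^2)$. Dominated
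convergence therefore gives $E(\xi\eta_T)\to0$ and
\[
E(\eta_T^2)\longrightarrow
\frac12\iint\big(u^{2H}+v^{2H}-|u-v|^{2H}\big)\mu(\mathrm du)\mu(\mathrm dv)
=\frac12\int u^{2H}\mu(\mathrm du)
=\frac{\Gamma(2H+1)}{2\theta^{2H}}=\sigma_G^2.
\]
The first equality holds because, by lack of memory, the distance between two
independent variables of law $\mu$ again has law $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{split}, $e^{-2\theta T}X_T^2\to\xi^2$ and $\eta_T=O(T^2)$ almost
surely. Lemma~\ref{energy} then shows first that
$2\theta e^{-2\theta T}\int_0^TX_t^2\dif t\to\xi^2$, and next that
\[
e^{\theta T}(\tilde\theta_T-\theta)
=\theta\,\frac{e^{-\theta T}\big(X_T^2-2\theta\int_0^TX_t^2\dif t\big)}
{2\theta e^{-2\theta T}\int_0^TX_t^2\dif t}
=\theta\,\frac{2\xi\eta_T+o(1)}{\xi^2+o(1)}\qquad a.s.
\]
As $\xi\neq0$, the right side is $O(T^2)$, so $\tilde\theta_T\to\theta$ almost
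surely. By Lemma~\ref{joint}, Slutsky's lemma and the continuous mapping
theorem, the right side converges in law to
$2\theta\sigma_GN/\xi=2\sigma_GN/Z_\infty$. The ratio of two independent
standard normal variables is standard Cauchy, so this is \eqref{cauchy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Since $T_n\Delta_n^\alpha\to\infty$, we have $T_n\to\infty$ and, for large $n$,
\begin{equation}\label{poly}
\Delta_n^{-1}\le T_n^{1/\alpha},\qquad n=T_n/\Delta_n\le T_n^{1+1/\alpha}.
\end{equation}
Fix a path for which \eqref{split} holds and $\xi\ne0$. Consider the vectors
$x=(X_{t_0},\dots,X_{t_{n-1}})$ and $y=(X_{t_1},\dots,X_{t_n})$ in Euclidean
space $\mathbb R^n$. Then $|x|\ge|X_{T_n-\Delta_n}|\sim|\xi|e^{\theta T_n}$ and
$|y|^2-|x|^2=X_{T_n}^2$. For large $n$, \eqref{lse2} thus reads
\[
1+\Delta_n\hat\theta_n=\frac{\langle x,y\rangle}{|x|^2},\qquad
\sqrt{1+2\Delta_n\check\theta_n}=\frac{|y|}{|x|}.
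\]
By the Cauchy-Schwarz inequality and the triangle inequality respectively, both
numbers differ from $e^{\theta\Delta_n}$ by at most
$r_n=|y-e^{\theta\Delta_n}x|/|x|$. The exponential term of \eqref{split} cancels
in $y-e^{\theta\Delta_n}x$, whose coordinates are
$Y_{t_i}-e^{\theta\Delta_n}Y_{t_{i-1}}=O(T_n^2)$, uniformly in $i$. Hence, by
\eqref{poly},
\[
r_n=O\big(\sqrt n\,T_n^2e^{-\theta T_n}\big)=o(\Delta_n^2).
\]
It follows that
\[
1+\Delta_n\hat\theta_n=e^{\theta\Delta_n}+o(\Delta_n^2),\qquad
1+2\Delta_n\check\theta_n=e^{2\theta\Delta_n}+o(\Delta_n^2),
\]
and expanding the exponentials to second order proves \eqref{bias}.

Now multiply \eqref{bias} in turn by $\Delta_n$, by
$\Delta_n^{q+1}e^{\theta T_n}$ and by $\sqrt{T_n}\Delta_n=\sqrt{n\Delta_n^3}$.
The first factor tends to $0$, which gives (1). The second tends to $\infty$ by
\eqref{poly}, so the sequence in (2) tends to $+\infty$ almost surely and is not
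tight. The third tends to $0$ when $n\Delta_n^3\to0$, which gives (3).
\end{proof}

The proofs are complete. We close by checking that \eqref{nd} excludes no case
in which either theorem is true.

\begin{remark}\label{nec}
Suppose that $E(Z_\infty^2)=0$, as in Example~\ref{counter}. Then $X=Y$, so
$\int_0^TX_t^2\dif t=O(T^5)$. On the other hand, $2\tilde\theta_T$ is the
logarithmic derivative of this integral, so $\tilde\theta_T\to\theta$ would
force it to grow exponentially. Hence $P(\tilde\theta_T\to\theta)=0$.

Theorem~\ref{thm2}(1) fails as well. The proof of Lemma~\ref{joint}, with
forward increments in place of backward ones, gives
$E(X_t^2)=E(Y_t^2)\to\sigma_G^2$. So $X_{T_n}^2$ is tight, while
$S_n=\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2$ satisfies $ES_n\to\infty$. Since $X$ is
Gaussian, $E(S_n^2)\le3(ES_n)^2$, and the Paley-Zygmund inequality gives
$P(S_n\ge\frac12ES_n)\ge\frac1{12}$. Therefore $\check\theta_n=X_{T_n}^2/(2S_n)$
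does not converge to $\theta$, even in probability.
\end{remark}

\end{document}
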